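# Worst-case complexity of the nonnegative hierarchical lasso with one nearly orthonormal group

Claude

*Autonomous unpublished manuscript*

The nonnegative hierarchical lasso is fitted one group at a time. The fast solver of Xie and Yang uses a thresholding test to drop a group, and otherwise updates it by a local linear approximation. This paper studies how far that update can be improved towards exact minimization, in the worst case over responses. The group has $p$ standardized predictors, and its Gram matrix is within $\delta<1$ of the identity in spectral norm.

The answer is governed by $\delta^2p$. When $\delta\to0$ and $\delta^2p/\log p\to\infty$, the longest lasso path, with or without nonnegativity, has $2^{(1+o(1))\delta^2p}$ sign patterns. In the same regime, the largest number of local minimizers of the one-group criterion lies between $2^{(1/2-o(1))\delta^2p}$ and $2^{(1+o(1))\delta^2p}$. For rational data, the exact update takes polynomial time when $\delta=O(\sqrt{\log p/p})$. For $\delta=p^{-a}$ with any fixed $0<a<1/2$, deciding whether the group is selected is NP-hard, and under the exponential time hypothesis the order $\delta^2p$ of the exponent in the running time cannot be reduced. The hard instances need high numerical precision, and approximating the minimum value remains easy.

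**Keywords and phrases:** Nonnegative hierarchical lasso, Bi-level selection, Lasso path, Local minimizer, Computational lower bound.

## 1. INTRODUCTION

Let a response and $J$ groups of predictors be related by

$$y=\sum_{j=1}^J X_{A_j}\beta_{A_j}+\epsilon. \tag{1}$$

Xie and Yang [1] proposed to select both groups and their members by the nonnegative hierarchical lasso,

$$\min_{\beta\ge0}\ \frac12\Big\|y-\sum_{j=1}^JX_{A_j}\beta_{A_j}\Big\|_2^2+\lambda\sum_{j=1}^J\|\beta_{A_j}\|_1^{1/2}. \tag{2}$$

This is a sign-constrained form of the hierarchical lasso of Zhou and Zhu [2] and of the group bridge of Huang et al. [3]. Breheny and Huang [4] developed local coordinate descent for such penalties, and Hu et al. [5] studied proximal gradient methods. The IHT-LLA solver of [1] cycles through the groups. It applies a test taken from the half thresholding rule of Xu et al. [6], followed by the local linear approximation of Zou and Li [7].

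For one predictor, half thresholding gives the exact minimizer. One may hope for an exact and fast update of a whole group as well. The penalty of a group is concave in only one direction, and every candidate solution lies on a lasso path. The group cannot be orthonormalized, since this changes the $l_1$ norm, but weak correlations might be expected to do no harm.

Earlier work does not settle this question. Chen et al. [8] proved strong NP-hardness of bridge regression, which has one concave term for each predictor. Pardalos and Vavasis [9] showed that quadratic programming with one negative eigenvalue is NP-hard, and Matsui [10] did the same for a product of two linear functions. Both reductions use a specially built polyhedron, whereas the feasible set here is the orthant.

For solution paths, Efron et al. [11] showed that no variable leaves the lasso under a positive cone condition. Gärtner et al. [12] constructed exponentially long paths for support vector machines. Mairal and Yu [13] found the worst-case lasso path length $(3^p+1)/2$, using columns with rapidly decaying norms. Li and Singer [14] obtained polynomial bounds after a random perturbation of the data. We know of no earlier result that gives the worst case as a function of the distance from orthonormality.

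We make three contributions. Firstly, we find the exponent of the worst-case lasso path length for nearly orthonormal designs, including its leading constant. Secondly, we show that one such group can produce exponentially many local minimizers, and we determine the exponent within a factor of two. Thirdly, we bound the running time of an exact group update and prove that the order of its exponent is optimal under the exponential time hypothesis.

Section 2 relates the group update to the lasso path. Section 3 states the counting bounds and the hardness result. Section 4 gives the exact algorithm, and Section 5 constructs the worst-case examples. Section 6 contains some remarks. Proofs are collected in the Appendix.

## 2. THE ONE-GROUP PROBLEM

Fix all groups but one in (2). From now on, $X$ denotes the $p$ columns of the remaining group and $y$ denotes the partial residual. The exact update minimizes

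$$Q(\beta)=\frac12\|y-X\beta\|_2^2+\lambda\sqrt{\mathbf 1^T\beta},\qquad \beta\ge0, \tag{3}$$

where $\lambda>0$. This is also the whole of (2) when $J=1$.

Put $G=X^TX$ and $z=X^Ty$. Then $Q-Q(0)$ depends only on $(G,z,\lambda)$. Write $|||\cdot|||$ for the spectral norm. For $0<\delta<1$, define

$$\mathcal G(p,\delta)=\{G=G^T\in\mathbb R^{p\times p}:\ G_{ii}=1\text{ for all }i,\ |||G-I|||\le\delta\}.$$

These matrices are positive definite, so every $G\in\mathcal G(p,\delta)$ and $z\in\mathbb R^p$ arise from some $(X,y)$.

The nonnegative lasso path is

$$\beta(\mu)=\arg\min_{\beta\ge0}\ \tfrac12\beta^TG\beta-z^T\beta+\mu\|\beta\|_1,\qquad\mu>0. \tag{4}$$

It is characterized by the KKT conditions

$$\beta\ge0,\qquad z-G\beta\le\mu\mathbf 1,\qquad (z-G\beta)_i=\mu\ \text{ if }\beta_i>0. \tag{5}$$

Removing the constraint from (4) gives the ordinary lasso path. Both paths are continuous. For a fixed sign pattern the KKT conditions are linear in $(\beta,\mu)$, so each pattern occupies an interval on which the path is affine. The *length* of a path is its number of distinct sign patterns.

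A point of (4) with support $S\neq\emptyset$ lies on the line

$$\beta_S=G_{SS}^{-1}(z_S-\mu\mathbf 1),\qquad\beta_{S^c}=0. \tag{6}$$

Let $a_S=\mathbf 1^TG_{SS}^{-1}z_S$ and $b_S=\mathbf 1^TG_{SS}^{-1}\mathbf 1>0$. On this line, $t=\mathbf 1^T\beta=a_S-b_S\mu$ and

$$Q(\beta)=Q_S+\frac{(t-a_S)^2}{2b_S}+\lambda\sqrt t, \tag{7}$$

where $Q_S=Q(0)-\frac12z_S^TG_{SS}^{-1}z_S$.

**Lemma 2.1.** *Let $G$ be positive definite. The origin is a local minimizer of (3). Every other local minimizer $\hat\beta$ equals $\beta(\hat\mu)$ with $\hat\mu=\lambda/(2\|\hat\beta\|_1^{1/2})$. Distinct local minimizers have distinct supports.*

In particular, every nonzero local minimizer is a fixed point of the local linear approximation step of [1].

## 3. COMPLEXITY PROPERTIES

### 3.1 Path length and the number of local minimizers

Let $\mathcal P_+(p,\delta)$ and $\mathcal P(p,\delta)$ be the largest lengths of the nonnegative and the ordinary lasso path over $G\in\mathcal G(p,\delta)$ and $z\in\mathbb R^p$. Let $\mathcal M(p,\delta)$ be the largest number of local minimizers of (3) over the same data and all $\lambda>0$. Throughout, $C$ is an absolute constant.

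**Theorem 3.1.** *For all $p\ge1$ and $0<\delta<1$,*

$$2^{\lfloor\delta^2p/(1+4\delta)\rfloor}\le\mathcal P_+(p,\delta)\le(p+1)\,2^{(1+C\sqrt\delta)\delta^2p}. \tag{8}$$

*The same bounds hold for $\mathcal P(p,\delta)$. Hence both quantities equal $2^{(1+o(1))\delta^2p}$ when $\delta\to0$ and $\delta^2p/\log p\to\infty$.*

**Theorem 3.2.** *For all $p\ge1$ and $0<\delta<1$,*

$$2^{\delta^2p/(2+8\delta)-2}\le\mathcal M(p,\delta)\le(p+1)\,2^{(1+C\sqrt\delta)\delta^2p}. \tag{9}$$

**Remark 3.1.** Each of the three quantities is bounded by a polynomial in $p$ if and only if $\delta=O(\sqrt{\log p/p})$. For any fixed $\delta$, however small, each grows exponentially in $p$. Thus the exponential behaviour found in [13] does not require ill-conditioning.

### 3.2 Hardness of exact group selection

The *selection problem* has rational input $(G,z,\lambda)$ of total bit length $\ell$, with $G$ positive definite. It asks whether $Q(\beta)<Q(0)$ for some $\beta\ge0$. An exact thresholding test for the group would have to answer this question.

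We use two conditions.

(A1) The exponential time hypothesis holds: for some $c>0$, 3-SAT with $k$ variables cannot be decided in time $O(2^{ck})$.

(A2) The sequence $\delta_p\in(0,1)$ is rational, nonincreasing and computable in time polynomial in $p$, and $\delta_p^2p/\log p\to\infty$.

Condition (A1) is a standard assumption in complexity theory [15]. Condition (A2) places a regular sequence above the threshold of Remark 3.1. It covers constant sequences and rounded versions of $p^{-a}$ with $0<a<1/2$.

**Theorem 3.3.** *(i) The selection problem belongs to NP. For every fixed $0<a<1/2$, it is NP-hard when restricted to $G\in\mathcal G(p,p^{-a})$.*

*(ii) Under (A1) and (A2), no algorithm solves it for all $p$ and all inputs with $G\in\mathcal G(p,\delta_p)$ in time $2^{o(\delta_p^2p)}\ell^{O(1)}$.*

*Both lower bounds hold on instances where the origin is either the unique global minimizer or not a global minimizer. They therefore apply to computing a global minimizer of (3).*

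**Remark 3.2.** The input may equally be a rational, centered and standardized data set. Take a rational $LDL^T$ factorization of $G$. Write each pivot $u/v=uv/v^2$ as a sum of rational squares, using the binary expansion of $uv$. This gives a rational $X_0$ of polynomial size with $X_0^TX_0=G$. Stack $X_0/2$, $X_0/2$, $-X_0/2$ and $-X_0/2$ to obtain $X$, and put $y=XG^{-1}z$.

Appending zero rows gives $p\le n^{a_2}$ for any fixed $a_2>0$, where $n$ is the sample size. So the group-size and eigenvalue conditions of [1] do not remove the difficulty.

## 4. AN EXACT ALGORITHM

Lemma 2.1 suggests following the path and solving a scalar problem on each segment. The path following is the homotopy method [11, 16], with ties treated as in Bringmann et al. [17].

1. Set $\beta=0$ and $\mu=\max_iz_i$. Record the origin as the best point. Stop if $\mu\le0$.
2. Find the vector $v$ that minimizes $\frac12v^TGv-\mathbf 1^Tv$, subject to $v_i=0$ when $(z-G\beta)_i<\mu$ and $v_i\ge0$ when $\beta_i=0$.
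3. Find the largest $h\in[0,\mu]$ for which $(\beta+hv,\mu-h)$ satisfies (5).
4. Let $S$ be the support inside this segment. Evaluate (7) at both ends, and at the points of the segment where $r=\sqrt t$ solves $2r(r^2-a_S)+\lambda b_S=0$. Update the best point.
5. Replace $(\beta,\mu)$ by $(\beta+hv,\mu-h)$. Return to step 2 unless $\mu=0$.

The cubic in step 4 is the one behind half thresholding [6].

**Theorem 4.1.** *For rational input with $G\in\mathcal G(p,\delta)$, the algorithm returns an exact global minimizer of (3), with algebraic coordinates, in time $2^{(1+C\sqrt\delta)\delta^2p}\ell^{O(1)}$.*

This time is polynomial when $\delta=O(\sqrt{\log p/p})$. Under (A1) and (A2), Theorem 3.3 shows that no method has an exponent of smaller order.

**Remark 4.1.** The lower bounds concern exact minimization, and this restriction is needed. Let $\hat\beta\neq0$ be a global minimizer. The inequality $\lambda\sqrt t\le\mu t+\lambda^2/(4\mu)$ and the optimality of $\beta(\mu)$ give

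$$Q(\beta(\mu))\le\cosh\big(\log(\mu/\hat\mu)\big)\,Q(\hat\beta).$$

Also $\lambda^2/\|y\|_2^2\le\hat\mu\le\max_iz_i$. For $0<\eta<1$, checking the origin and a geometric grid of ratio $e^{\sqrt\eta}$ therefore finds the minimum value within a factor $1+\eta$. Approximation schemes of this kind go back to Vavasis [18].

## 5. WORST-CASE EXAMPLES

Both examples use $N$ auxiliary coefficients $w$ and $m\ge1$ switching coefficients $x$, where

$$m\le\frac{\delta^2(N+m)}{1+4\delta}. \tag{10}$$

As $\mu$ decreases, every predictor is pushed towards the model. A correlation of about $1/N$ with each auxiliary predictor cancels this push for the switching predictors. Very small correlations among them can then control their order of entry and exit.

Let $W$ be the square matrix of order $N+m$ with zero diagonal, zero $(w,w)$ block, and all other entries $1/N$. Condition (10) implies $\sqrt{m/N}\le\delta/(1+\delta)$. Hence $N\ge4m$ and

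$$|||W|||\le\sqrt{m/N}+(m-1)/N\le\delta-1/N. \tag{11}$$

**Case 1: a long path.** Define $\psi_1(s)=s-2$ and $\psi_{j+1}=2|\psi_j|-1$. Since $|\psi|=2\psi_+-\psi$, there are constants $q_j,l_j,L_{ji}$ with

$$\psi_j=q_j+l_js+\sum_{i<j}L_{ji}(\psi_i)_+,\qquad j\le m. \tag{12}$$

For small $\tau>0$, put $f_j=1-\tau^jl_j$. Let $M$ be symmetric, with $M_{jj}=1-f_j^2/N$ and $M_{ji}=-(1-1/N)\tau^{j-i}L_{ji}$ for $i<j$. Set

$$G=\begin{pmatrix}I_N&\mathbf 1f^T/N\\ f\mathbf 1^T/N&M+ff^T/N\end{pmatrix},\qquad z=\begin{pmatrix}4\cdot\mathbf 1\\(4+\tau^jq_j)_{j\le m}\end{pmatrix}. \tag{13}$$

Repeated folding is a familiar source of linear pieces in neural networks; see Telgarsky [19]. The geometric scaling, which makes a symmetric system imitate a feedforward one, follows an idea of Xie and Seung [20].

**Case 2: many local minimizers.** Let $m=2k$, let $N$ be a multiple of 8, and let $c_1,\dots,c_k$ be nonnegative integers. Put

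$$\Gamma=1+\sum_jc_j,\quad\tau=(N+m)^{-3},\quad\theta=\frac{\tau}{100\Gamma},\quad\omega=\theta^{k+1},\quad\gamma=\frac{\omega^2}8.$$

Let $\chi\in\mathbb R^N$ be the indicator of the first $N/4$ coordinates. Let $\zeta\in\mathbb R^N$ equal $-1$ on the first $N/8$ coordinates and $1$ elsewhere. Then $\zeta^T\chi=0$ and $\zeta^T\mathbf 1=3N/4$.

Write $\beta=(w,x_1^+,x_1^-,\dots,x_k^+,x_k^-)$ and define

$$d_j=x_j^+-x_j^-,\quad s_j=x_j^++x_j^-\quad(1\le j\le k),\qquad s_0=\zeta^Tw,\quad d_{k+1}=0,$$

$$R_0=\omega\sum_{j=1}^kc_j\theta^{-j}d_j,\qquad R_j=d_j-\tau(s_{j-1}-\theta^{j-1})\quad(1\le j\le k+1).$$

The binary choices are encoded by

$$H(\beta)=\sum_{j=1}^k\alpha_j\Big(\frac12R_j^2+x_j^+x_j^-\Big)+\frac12R_{k+1}^2+\frac12R_0^2. \tag{14}$$

The weights, which will standardize the columns, satisfy $\alpha_{k+1}=1$ and

$$\alpha_0=1-\tau^2\alpha_1,\qquad\alpha_j=1-\frac{\alpha_0}N-\tau^2\alpha_{j+1}-(\omega c_j\theta^{-j})^2\quad(1\le j\le k). \tag{15}$$

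Since $\omega c_j\theta^{-j}\le\tau/100$, the right sides define an affine contraction of $[1/2,1]^{k+1}$ into itself. So (15) has a unique solution, which is rational and lies in this cube. The value $H_0=H(0)$ satisfies $\gamma\le\tau^2/4\le H_0\le1$.

For $t_0\ge1$, put $T=4t_0/N$, $t=\mathbf 1^T\beta$, $r=\sqrt{t/t_0}$ and $P=I_N-\mathbf 1\mathbf 1^T/N$. Define

$$B(\beta)=\frac12\|P(w-T\chi)\|_2^2+\frac{t_0^2}{2N}(r-1)^3(r+3), \tag{16}$$

$$F(\beta)=\alpha_0B(\beta)+H(\beta)-H_0+(H_0-\gamma/2)\,r. \tag{17}$$

We show in the Appendix that $F=Q-Q(0)$ for an instance of (3). The term $B$ creates an almost flat valley at the same height as the origin, and $H$ divides it into $2^k$ wells. Encoding binary choices on separated scales along one concave direction is an idea from [9, 10]. Here it is realized on the orthant with a nearly identity Gram matrix.

## 6. CONCLUDING REMARKS

The group update of [1] can be made exact in polynomial time for every response when $\delta=O(\sqrt{\log p/p})$. Under (A1), this fails along every sequence satisfying (A2). The lower bounds use finely tuned responses, so they do not contradict the speed observed in [1] on simulated data.

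Two constants remain undetermined. As $\delta\to0$, the exponent of the number of local minimizers is located only between $\frac12\delta^2p$ and $\delta^2p$. For the running time, we have identified the order of the exponent but not its constant.

## APPENDIX: PROOFS OF THEOREMS

**Proof of Lemma 2.1.** We have $Q(\beta)-Q(0)\ge\lambda\sqrt t-\|z\|_\infty t$, which is positive for small $t=\mathbf 1^T\beta>0$. At a nonzero local minimizer, the first-order conditions are (5) with $\mu=\hat\mu$.

A local minimizer with support $S$ therefore lies on the line (6), and it is an interior local minimizer of (7) in $t$. The derivative of (7) is strictly convex for $t>0$. It changes sign from negative to positive at most once, so there is at most one such minimizer. ∎

**Proof of Theorem 3.1, upper bound.** For $\delta>1/4$, the trivial bound $3^p$ suffices if $C$ is large. Assume $\delta\le1/4$, and put

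$$E=G-I,\qquad\delta_1=\delta/(1-\delta),\qquad K=\delta_1^2p.$$

Let $\mathcal U=\{1,\dots,p\}\times\{1\}$ for the nonnegative path and $\mathcal U=\{1,\dots,p\}\times\{\pm1\}$ for the ordinary path. With $u(\mu)=z-E\beta(\mu)$, the KKT conditions show that the signed support is

$$S(\mu)=\{(i,\varsigma)\in\mathcal U:\varsigma\beta_i(\mu)>0\}=\{(i,\varsigma)\in\mathcal U:\varsigma u_i(\mu)>\mu\}.$$

We order signed supports by decreasing $\mu$.

*Step 1: few variables leave between any two points of the path.* For a signed support $S$, let $\sigma_S\in\{0,\pm1\}^p$ be its sign vector and $D_S$ the projection on its coordinates. Let $v_S$ be the vector supported on these coordinates with $D_SGv_S=\sigma_S$, and put $g_S=Ev_S$. Then

$$\|g_S\|_2\le\sqrt K,\qquad g_S=E(\sigma_S-D_Sg_S). \tag{18}$$

On the interval of $S$ we have $du/d\mu=g_S$. For $\mu'<\mu$ it follows that $u(\mu)-u(\mu')=(\mu-\mu')\bar g$, where $\bar g$ is the average of $g_{S(\nu)}$ over $\nu\in[\mu',\mu]$. Therefore

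$$(i,\varsigma)\in S(\mu)\setminus S(\mu')\quad\Longrightarrow\quad\varsigma\bar g_i>1. \tag{19}$$

Since $\|\bar g\|_2^2\le K$, we get $|S(\mu)\setminus S(\mu')|\le K$.

*Step 2: the derivative is almost constant between supports of equal size.* Fix $j\in\{0,\dots,p\}$. Let $\mathcal F$ be the family of signed supports of size $j$ on the path, assumed nonempty. Let $S_0$ and $S_1$ be its first and last members.

Let $U$ be any signed support between them. Step 1 gives $|S_0\setminus U|\le K$ and $|U|\le|S_1|+K=j+K$. Thus $|U\setminus S_0|\le2K$, and

$$\|\sigma_U-\sigma_{S_0}\|_2^2\le2|U\triangle S_0|\le6K.$$

By (18),

$$g_U-g_{S_0}=E\big\{\sigma_U-\sigma_{S_0}-D_U(g_U-g_{S_0})-(D_U-D_{S_0})g_{S_0}\big\}.$$

Taking norms and rearranging,

$$\|g_U-g_{S_0}\|_2\le\delta_1(\sqrt{6K}+\sqrt K)\le4\delta_1\sqrt K. \tag{20}$$

*Step 3: counting.* Define

$$\mathcal H=\{(i,\varsigma)\in\mathcal U:\varsigma(g_{S_0})_i>1-\sqrt\delta\}.$$

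By (18), $|\mathcal H|\le K/(1-\sqrt\delta)^2$. Divide $\mathcal F$ into at most $2^{|\mathcal H|}$ classes according to the intersection with $\mathcal H$.

Suppose $S$ precedes $S'$ in one class. Each $(i,\varsigma)\in S\setminus S'$ lies outside $\mathcal H$, so (19) gives $|\bar g_i-(g_{S_0})_i|>\sqrt\delta$. The bound (20) also holds for the average $\bar g$. Hence

$$|S\setminus S'|\le16\delta_1^2K/\delta=\kappa p,\qquad\text{where }\kappa=\frac{16\delta^3}{(1-\delta)^4}<1.$$

The two sets have equal size, so $|S\triangle S'|\le2\kappa p$. Each class therefore has at most

$$\sum_{i\le2\kappa p}\binom{2p}i\le\kappa^{-2\kappa p}(1+\kappa)^{2p}\le(e/\kappa)^{2\kappa p}$$

members. Summing over $j$, the length of the path is at most

$$(p+1)\,2^{K/(1-\sqrt\delta)^2}(e/\kappa)^{2\kappa p}.$$

Finally, $K/(1-\sqrt\delta)^2=(1+O(\sqrt\delta))\delta^2p$ and $\kappa\log(e/\kappa)=O(\delta^{5/2})$. ∎

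**Proof of Theorem 3.1, lower bound.** Take $m=\lfloor\delta^2p/(1+4\delta)\rfloor$ and $N=p-m$. We may assume $m\ge1$, and we use Case 1. The matrix (13) has unit diagonal, and $G-I\to W$ as $\tau\to0$. By (11), $G\in\mathcal G(p,\delta)$ for small $\tau$.

Fix $\xi\in\{\pm1\}^m$. The backward recursion $\psi_{m+1}=0$, $\psi_j=\xi_j(1+\psi_{j+1})/2$ produces $s\in(1,3)$ with $\xi_j\psi_j(s)>0$ for all $j\le m$. Put

$$\mu=4-s,\qquad x_j=\frac{\tau^jv_j}{1-1/N},\qquad w=\Big(s-\frac{f^Tx}N\Big)\mathbf 1,$$

with $v$ to be chosen. Direct substitution shows that $z-G\beta-\mu\mathbf 1$ vanishes on the $w$ coordinates. On the coordinate $x_j$ it equals $\tau^j\rho_j$, where

$$\rho_j=q_j+l_js+\sum_{i<j}L_{ji}v_i-\frac{N-f_j^2}{N-1}v_j+\sum_{i>j}\tau^{2(i-j)}L_{ij}v_i.$$

Impose $\rho_j=0$ when $\xi_j=1$, and $v_j=0$ when $\xi_j=-1$. At $\tau=0$ this linear system in $v$ is triangular and nonsingular. By (12), its solution is $v_j=(\psi_j(s))_+$, and $\rho_j=\psi_j(s)<0$ when $\xi_j=-1$.

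By continuity, the solution for small $\tau>0$ has $w>0$, has $x_j>0$ when $\xi_j=1$, and has $-2\mu<\tau^j\rho_j<0$ when $\xi_j=-1$. Thus $\beta$ satisfies the KKT conditions of both lasso problems. One small $\tau$ serves for all $\xi$, so both paths contain $2^m$ distinct supports. ∎

The proofs of Theorems 3.2 and 3.3 use the following properties of Case 2.

**Lemma A.1.** *Assume (10) in Case 2.*

*(a) $F=Q-Q(0)$ for some $G\in\mathcal G(N+m,\delta)$, some $z$ and some $\lambda>0$.*

*(b) On the orthant, $B\ge0$. If also $r\le1$, then $B\ge4t_0^2r(1-r)^2/N$.*

*(c) The conditions*

$$x\ge0,\qquad P(w-T\chi)=0,\qquad R_1=\dots=R_{k+1}=0,\qquad x_j^+x_j^-=0\ \ (j\le k)$$

*have exactly $2^k$ solutions $\beta^\xi$, indexed by $\xi\in\{\pm1\}^k$. Each satisfies $w-T\chi>0$, $t_0\le t\le t_0+2$ and $|R_0-\omega c^T\xi|\le\omega/50$. The vector $\beta^\xi-(T\chi,0)$ does not depend on $t_0$.*

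*(d) If $c^T\xi\ne0$ for all $\xi\in\{\pm1\}^k$, then $H\ge\gamma$ on the orthant.*

*Proof.* (a) We have $(r-1)^3(r+3)=r^4-6r^2+8r-3$ and $\|P\chi\|_2^2=3N/16$. Hence $B(0)=F(0)=0$, and $F$ is a quadratic polynomial in $\beta$ plus $\lambda\sqrt t$, with

$$\lambda=4\alpha_0t_0^{3/2}/N+(H_0-\gamma/2)t_0^{-1/2}>0.$$

Let $G$ be the Hessian of this polynomial. The quadratic part of $B$ has Hessian $I_N$ on the $(w,w)$ block and $1/N$ in all other entries. In $H$ we use the identity

$$\tfrac12d_j^2+x_j^+x_j^-=\tfrac12(x_j^+)^2+\tfrac12(x_j^-)^2.$$

The remaining terms of degree two in $H$ are $-\alpha_j\tau d_js_{j-1}$, $\frac12\alpha_j\tau^2s_{j-1}^2$ and $\frac12R_0^2$. Together they contribute at most $2\tau$ in absolute value to any entry.

Equations (15) say exactly that $G$ has unit diagonal. So all entries of $G-I-\alpha_0W$ are at most $2\tau$ in absolute value, and its norm is at most $2\tau(N+m)\le1/N$. Now apply (11).

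(b) For $r\ge1$, both terms of (16) are nonnegative. Let $r\le1$. The entries of $P\chi$ are at most $3/4$, so $(T\chi-w)^TP\chi\ge\frac34(t_0-t)$. The Cauchy–Schwarz inequality gives $\|P(w-T\chi)\|_2^2\ge3(t_0-t)^2/N$. Therefore

$$B\ge\frac{t_0^2}{2N}\big\{3(1-r^2)^2+(r-1)^3(r+3)\big\}=\frac{2t_0^2}Nr(r+2)(1-r)^2.$$

(c) The condition $x_j^+x_j^-=0$ means $d_j=\xi_js_j$ for some sign $\xi_j$. The equations $R_j=0$ then become

$$s_k=\theta^k,\qquad s_{j-1}=\theta^{j-1}+\xi_js_j/\tau.$$

Downward induction gives $|s_j\theta^{-j}-1|\le2\theta/\tau=1/(50\Gamma)$ for $0\le j\le k$. All $s_j$ are thus positive, and different $\xi$ give different solutions. The remaining condition forces $w=T\chi+\frac{4s_0}{3N}\mathbf 1$, so $t=t_0+\frac43s_0+\sum_{j\ge1}s_j$. The stated properties follow.

(d) Suppose $H(\beta)<\gamma$ for some $\beta\ge0$. Since $\alpha_j\ge1/2$,

$$|R_0|<\omega/2,\qquad|R_j|<\omega,\qquad0\le s_j-|d_j|=2\min(x_j^+,x_j^-)<\omega.$$

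For $1\le j\le k$ we have $\omega\le\theta^{j+1}$. If $|d_{j+1}|\le2\theta^{j+1}$, then

$$\big||d_j|-\theta^j\big|\le\omega+\frac{|d_{j+1}|+\omega}\tau\le\frac{4\theta^{j+1}}\tau=\frac{\theta^j}{25\Gamma}.$$

Starting from $d_{k+1}=0$, this holds for every $j$ by induction. With $\xi_j=\operatorname{sign}(d_j)$, we obtain $|c^T\xi|\le|R_0|/\omega+1/25<1$. Since $c^T\xi$ is an integer, it is zero, a contradiction. ∎

Case 2 fits into any dimension $p$ with

$$2\le2k\le\frac{\delta^2(p-7)}{1+4\delta}. \tag{21}$$

Indeed, let $N$ be the largest multiple of 8 not exceeding $p-2k$. Then (10) holds. Fill the remaining positions with unit columns orthogonal to each other, to the other columns and to $y$. The criterion is strictly increasing in the added coefficients, so its local and global minimizers are unchanged.

**Proof of Theorem 3.2.** The upper bound follows from Lemma 2.1 and Theorem 3.1. For the lower bound, let

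$$k=\Big\lfloor\frac{\delta^2(p-7)}{2+8\delta}\Big\rfloor\ge\frac{\delta^2p}{2+8\delta}-2.$$

If $k\le0$, the origin suffices. Otherwise use Case 2 with $c=0$.

Write $\beta=(T\chi,0)+\beta'$ with $\beta'=(w',x)$. Since $\zeta^T\chi=0$, we have $H(\beta)=H(\beta')$. Also $r-1=O(1/t_0)$ uniformly for bounded $\beta'$. As $t_0\to\infty$, it follows that

$$F(\beta)+\gamma/2\ \longrightarrow\ \frac{\alpha_0}2\|Pw'\|_2^2+H(\beta')$$

uniformly on bounded sets of $\beta'$.

On $\{x\ge0\}$ the limit is nonnegative. By Lemma A.1(c), it has exactly $2^k$ zeros there, all with $w'>0$. Surround them by disjoint closed balls inside $\{w'>0\}$. By compactness, the limit is bounded away from zero on the feasible part of each boundary sphere.

For large $t_0$, the minimum of $F$ over the feasible part of each ball is therefore attained off the sphere. This gives $2^k$ local minimizers. ∎

**Proof of Theorem 3.3.** A global minimizer exists because $Q$ is continuous and coercive. By Lemma 2.1, the answer is yes exactly when some line (6) contains a nonnegative point with $Q<Q(0)$.

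Given $S$, this is a system of rational polynomial inequalities of degree at most four in the single variable $\sqrt t$. Such systems can be decided in polynomial time [21]. So $S$ is a certificate, and the problem belongs to NP.

We reduce from PARTITION, which asks whether given positive integers $c_1,\dots,c_k$ satisfy $c^T\xi=0$ for some $\xi\in\{\pm1\}^k$. This problem is NP-complete [22]. Under (A1), it has no $2^{o(k)}$ algorithm even for integers of $O(k)$ bits. The latter fact follows from the sparsification lemma [15] and the standard reduction from 3-SAT through SUBSET SUM [23, Section 34.5.5], in which the number of integers and their length are linear in the number of variables and clauses.

Given $(p,\delta)$ satisfying (21), use Case 2 with $t_0$ the least power of 4 exceeding $8N/\gamma^2$. Then $(G,z,\lambda)$ is rational and computable in time polynomial in $p$ and $\log\Gamma$.

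*Suppose $c^T\xi=0$ for some $\xi$.* At $\beta^\xi$, Lemma A.1(c) gives

$$1\le r\le1+1/t_0,\qquad B\le1/t_0,\qquad H\le\gamma/625.$$

Hence $F(\beta^\xi)\le2/t_0+\gamma/625-\gamma/2<0$, and the origin is not a global minimizer.

*Suppose no such $\xi$ exists.* Let $\beta\ge0$ be nonzero. If $r\ge1-\gamma/4$, parts (b) and (d) of Lemma A.1 give

$$F(\beta)\ge\gamma-H_0+(H_0-\gamma/2)(1-\gamma/4)\ge\gamma/4>0.$$

Now let $0<r<1-\gamma/4$. The squares in (14) form a convex function whose partial derivatives at the origin are at most $2\tau$ in absolute value. The products $x_j^+x_j^-$ are nonnegative. Thus $H-H_0\ge-t\ge-t_0r$, and Lemma A.1(b) yields

$$F(\beta)\ge t_0r\Big(\frac{t_0\gamma^2}{8N}-1\Big)>0.$$

So the origin is the unique global minimizer.

It remains to choose $p$. Condition (21) holds whenever $\delta^2(p-7)\ge10k$. For (i), take $p=(20k)^{\lceil1/(1-2a)\rceil}$, which is polynomial in $k$.

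For (ii), take the least $p$ with $\delta_p^2(p-7)\ge10k$. Minimality and monotonicity give $\delta_p^2p\le10k+8$. Condition (A2) then gives $\log p=o(k)$. The reduction takes time $2^{o(k)}$, and $\ell=2^{o(k)}$. An algorithm with the stated running time would solve PARTITION in time $2^{o(k)}$, contradicting (A1). ∎

**Proof of Theorem 4.1.** The optimality conditions in step 2 give $(Gv)_i=1$ whenever $\beta_i>0$ or $v_i>0$. They give $(Gv)_i\ge1$ at every other index with $(z-G\beta)_i=\mu$. Thus $(\beta+hv,\mu-h)$ satisfies (5) on an interval of $h$ of positive length, and step 3 finds its end.

The support is constant inside each segment. Two segments cannot share this support. Otherwise both would lie in one interval on which the path is affine, contradicting the maximality of $h$. So there are at most $\mathcal P_+(p,\delta)$ iterations, and they cover the whole path. By Lemma 2.1 and (7), step 4 finds a global minimizer.

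The ends of each segment are determined by (5) and (6), so they are rational with bit length polynomial in $\ell$. Step 2 is a rational convex quadratic program, which is exactly solvable in polynomial time [24]. Step 4 compares algebraic numbers of degree at most three and polynomial bit length, which also takes polynomial time [21]. Theorem 3.1 completes the proof. ∎
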